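\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,parskip,hyperref}

\DeclareMathOperator{\Zeros}{Zeros}
\DeclareMathOperator{\Betti}{Betti}
\DeclareMathOperator{\rank}{rank}
\newcommand{\real}{\mathbb R}
\newcommand{\Aquad}{\mathcal A_{\mathrm{quad},r}}
\newcommand{\Sup}{\mathcal S_{\ge 0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the Betti number bound]{A Short Proof of the Betti Number Bound for Neural Network Superlevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gharesifard bounded the total Betti number of the superlevel sets of a neural network with a Riccati-type activation, uniformly in the weights, by appealing to the quantitative theory of semi-Pfaffian sets. We give a short direct proof that assumes no theorem about Pfaffian functions. It uses one Morse function on the input domain, Rolle's theorem on circles, and B\'ezout's inequality. The constant attached to the domain becomes explicit, and the same argument bounds Lie bracket rank-drop loci.
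\end{abstract}

\maketitle

\section{Introduction}

A network with scalar output $F$ classifies the points of a domain $V\subset\real^d$ by the sign of $F$. The set that it describes is therefore
\[
\Sup(F):=\{x\in V:\ F(x)\ge 0\}.
\]
The total Betti number of this set counts its components and holes. One would like to know how large that number can be when the architecture is fixed and the weights are free.

Bianchini and Scarselli~\cite{BS} studied this question for sigmoidal networks by means of Pfaffian functions. These functions have also been used to bound the VC dimension~\cite{KM} and the volume of tubes around decision boundaries~\cite{LL}. For ReLU networks, see~\cite{EG}. Gharesifard~\cite[Theorem~3.2]{G} obtained a weight-independent bound for activations that have a derivative satisfying a Riccati equation, a class which comes from universal approximation theory~\cite{TG}. That theorem is our subject.

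The proof in~\cite{G} checks that $F$ is Pfaffian and then quotes Zell's bound for semi-Pfaffian sets~\cite{Z99}, \cite[Theorem~3.4]{GV}. Nearly all the work lies in the quoted result, whose proof~\cite[Chapter~2]{Z03} has three stages. A general position argument and an induction on the combinatorial level reduce inequalities to varieties. Tameness arguments reduce varieties to smooth compact ones. Khovanskii's theorem~\cite{K80,K91} then counts critical points. Lotz and Natarajan~\cite{LN} recently gave a direct proof of Khovanskii's theorem on $\real^d$. For other domains they point to a Rolle argument on noncompact curves~\cite[Remark~2.3]{LN}.

We replace the first two stages by a one-paragraph argument. Let $f$ list the activations of all neurons together with their first few derivatives, and let $g$ be a polynomial that is positive on $V$ and zero on its boundary. For large $\lambda$, any given finite part of the homology of $\Sup(F)$ survives in a sublevel set of a generic linear perturbation of
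\[
|x|^2+|f(x)|^2+\frac1{g(x)}-\lambda F(x).
\]
This one function deals with the inequality, the singularities, the noncompactness and the boundary of $V$ at once, and its critical points are unconstrained. We count them by a reduced form of Khovanskii's argument, proved in full. Only circles occur, on every domain considered. We also avoid the determinant expansion behind the term $\min\{d,R\}$ in the classical bound (compare~\cite[Lemma~3.3]{LN}), because the obvious degree estimate is enough.

The same argument gives the bound of~\cite[Theorem~3.3]{G} for rank-drop loci of vector fields parameterized by networks, without the factor that counts minors.

Several ingredients are borrowed. The list $f$ is the chain of~\cite{G} with the preactivations deleted; compare~\cite{KM,BS,LL}. Perturbing by a quadratic term goes back to Milnor~\cite{M64}, and it is used to count components of Pfaffian zero sets in~\cite[Corollary~3.3]{GV} and~\cite[Corollary~2.11]{LL}. Lemma~\ref{lem:rolle} and the elimination scheme of Lemma~\ref{lem:count}, including its auxiliary sphere, are Khovanskii's~\cite{K80}; see also~\cite{LN}. The equation $tg(x)=1$ is Rabinowitsch's familiar device. Our contribution is the direct reduction in Lemma~\ref{lem:morse}, together with a treatment of the domain that keeps all curves compact and costs a factor independent of the network.

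\section{Neural Network Superlevel Sets: The Setting}\label{sec:setting}

Fix an input dimension $d$, a depth $L\ge1$ and widths $n_1,\dots,n_L$. A network with activation $\sigma$, applied coordinatewise, computes
\begin{equation}\label{eq:nn}
h^{(0)}=x,\qquad
h^{(\ell)}=\sigma\big(W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}\big)\in\real^{n_\ell},\qquad
F=c_0+c^\top h^{(L)}.
\end{equation}
The coordinates of $W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}$ are the \emph{preactivations} of layer $\ell$.

\begin{definition}
Let $r\ge0$. The class $\Aquad$ consists of the nondecreasing functions $\sigma$ for which $\zeta=\sigma^{(r)}$ solves
\begin{equation}\label{eq:riccati}
\zeta'=a_0+a_1\zeta+a_2\zeta^2
\end{equation}
for some constants $a_0,a_1,a_2$ with $a_2\ne0$.
\end{definition}

As in~\cite{G}, we assume throughout that the preactivations map $V$ into the open set where~\eqref{eq:riccati} holds, on which $\sigma$ is analytic. This is automatic for the logistic, hyperbolic tangent and softplus functions. We put
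\[
K:=(r+1)\sum_{\ell=1}^L n_\ell,\qquad R:=(r+2)\sum_{\ell=1}^L n_\ell,
\]
and, for $S\subset\real^d$, we write $\Betti(S):=\sum_{i=0}^d\dim H_i(S;\mathbb Z_2)$, using singular homology.

The statement in~\cite{G} speaks only of an open domain $V$, but some tameness of $V$ has to be understood. For example, if $V=\{x\in\real^2: x_2<\sin x_1\}$ and $F=\tanh x_2$, then $\Sup(F)$ has infinitely many components. The theorem quoted in~\cite{G} likewise requires a restriction on the domain~\cite[Remark~2.12]{GV}. We allow every open semialgebraic set, and we treat domains cut out by Pfaffian inequalities in Remark~\ref{rem:domains}.

\begin{definition}\label{def:basic}
A set $V\subset\real^d$ is \emph{basic} if $V=\{g_1>0,\dots,g_n>0\}$ for some polynomials $g_i$. We then write $g:=g_1\cdots g_n$ and $\delta:=\max\{1,\deg g\}$. For $V=\real^d$ we take $g=1$.
\end{definition}

The open semialgebraic sets are exactly the finite unions of basic sets~\cite[Theorem~2.7.2]{BCR}.

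{\bf Problem Statement:} Bound $\Betti(\Sup(F))$ uniformly in the weights, at least as sharply as in~\cite{G}, without assuming any result on Pfaffian functions.

\section{Main Results}

We begin with one input variable. Here $\Zeros(F;I)$ denotes the number of distinct zeros of $F$ in $I$, and we obtain~\cite[Proposition~3.1]{G} with an absolute constant.

\begin{proposition}\label{prop:zeros}
Let $d=1$, let $I$ be an open interval, and let $F$ be given on $I$ by~\eqref{eq:nn} with $\sigma\in\Aquad$. If $F\not\equiv0$, then $\Zeros(F;I)$ and the number of components of $\Sup(F)$ are each at most
\[
4\cdot 2^{\frac{R(R+1)}2}(1+L)^{R+1}.
\]
\end{proposition}

The main theorem covers all dimensions. Its second inequality gives the bound of~\cite[Theorem~3.2]{G}.

\begin{theorem}\label{thm:main}
Let $V\subset\real^d$ be open and semialgebraic. There is a constant $C_V$, depending only on $V$, such that every network~\eqref{eq:nn} with $\sigma\in\Aquad$ satisfies
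\begin{align}
\Betti\big(\Sup(F)\big)
&\le 2C_V\,2^{\frac{K(K-1)}2}(2L+1)^d\big(4d(L+1)\big)^K\label{eq:sharp}\\
&\le 2^{\frac{R(R-1)}2}\,C_V\,\big(d+\min\{d,R\}(1+2L)\big)^{d+R}.\label{eq:source}
\end{align}
The same bounds hold for $\{x\in V:F(x)=0\}$. If $V$ is basic, one can take $C_V=\delta^d$. In particular, $C_{\real^d}=1$.
\end{theorem}

\subsection{Control Geometry}

Let $X_1,\dots,X_m$ be vector fields on $V$. Let $A_k(x)$ be the matrix whose columns are the values at $x$ of their iterated Lie brackets of length at most $k$. For $0\le\rho\le d$, the rank-drop locus is
\[
\mathcal Z_{k,\rho}:=\{x\in V:\ \rank A_k(x)\le\rho\}.
\]

\begin{theorem}\label{thm:rank}
Let $V$ and $C_V$ be as in Theorem~\ref{thm:main}. Suppose that each coordinate of each $X_i$ is a network~\eqref{eq:nn} with widths $n_1,\dots,n_L$ and $\sigma\in\Aquad$. Put
\[
R_k:=mdR,\qquad \alpha_k:=2L+1,\qquad \beta_k:=(\rho+1)\big(1+2L(k-1)\big).
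\]
Then
\[
\Betti(\mathcal Z_{k,\rho})\le
2^{\frac{R_k(R_k-1)}2}\,C_V\,\big(d\beta_k+\min\{d,R_k\}\alpha_k\big)^{d+R_k}.
\]
\end{theorem}

In~\cite[Theorem~3.3]{G} the three constants are left unspecified, and the bound is multiplied by the $d$th power of the number of minors of $A_k$ of order $\rho+1$.

\section{Proof of main results}

\subsection{Mathematical Preliminaries}

Besides Sard's theorem and the Mayer--Vietoris sequence, we use three classical facts.

\begin{enumerate}
\item[(M)] \emph{Morse inequality}~\cite[\S\S3,5]{M63}. Let $\psi:V\to\real$ be smooth, with compact sublevel sets and nondegenerate critical points. For each regular value $a$, the number of critical points is at least $\Betti(\{\psi\le a\})$.
\item[(B)] \emph{B\'ezout's inequality}. A system of $n$ polynomial equations in $n$ unknowns, of degrees at most $e_1,\dots,e_n$, has at most $e_1\cdots e_n$ nondegenerate complex solutions.
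\item[(T)] \emph{Triangulation}~\cite{L}. If $\Phi$ is analytic on an open set $V$, then $V$ has a locally finite triangulation in which $\{\Phi\ge0\}$ is a subcomplex. In particular, this set is a retract of an open neighborhood in $V$.
\end{enumerate}

For a smooth map $G$ from an open subset of $\real^n$ to $\real^n$, put
\[
\nu(G):=\sup_{v\in\real^n}\#\{u:\ G(u)=v,\ \det DG(u)\ne0\}.
\]
Then $\nu(G)\le M$ if and only if almost every fiber of $G$ has at most $M$ points. One direction is Sard's theorem. The other holds because finitely many nondegenerate solutions persist under small changes of $v$.

\begin{definition}
Analytic functions $f=(f_1,\dots,f_K)$ on $V$ form a \emph{(Pfaffian) chain} of length $K$ and degree $\alpha\ge1$ if
\[
\partial_{x_p}f_i=P_{ip}(x,f_1,\dots,f_i)
\]
for all $i$ and $p$, where the $P_{ip}$ are polynomials of degree at most $\alpha$.
\end{definition}

\subsection{Main proofs}

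In the next three lemmas, $V$ is basic and $f$ is any chain on $V$, of length $K$ and degree $\alpha$. Since $g$ is positive on $V$ and zero on $\partial V$,
\begin{equation}\label{eq:compact}
\{x\in V:\ |x|\le a,\ 1/g(x)\le a\}\quad\text{is compact for every }a.
\end{equation}
Hence the function
\[
\phi:=|x|^2+|f|^2+1/g
\]
has compact sublevel sets in $V$. The first lemma turns the topological problem into a count of solutions.

\begin{lemma}\label{lem:morse}
Let $\Phi$ be analytic on $V$, with $\Phi\le C(1+|f|)$ for some $C>0$. Then
\[
\Betti\big(\Sup(\Phi)\big)\le\sup_{\lambda>0}\ \nu\big(\nabla(\phi-\lambda\Phi)\big).
\]
\end{lemma}

\begin{proof}
By (T), some open set $U\subset V$ retracts onto $S:=\Sup(\Phi)$. Take $M\ge1$ cycles that are linearly independent in $H_*(S;\mathbb Z_2)$. They lie in a compact set $A\subset S$. Put $\tau:=\max_A(\phi+|x|)$ and consider
\[
\psi:=\phi-\lambda\Phi-v\cdot x,\qquad \lambda>0,\quad |v|\le1.
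\]
Then $\psi\le\tau$ on $A$. Since $|x|,|f|\le\sqrt\phi$, both $\psi$ and $\phi-|x|$ have compact sublevel sets. Outside $U$ we have $\Phi<0$, so we can fix $\lambda$ so large that
\[
\phi-|x|-\lambda\Phi>\tau+1
\]
on the compact set $\{\phi-|x|\le\tau+1\}\setminus U$, and hence on all of $V\setminus U$. By Sard's theorem, choose $v$ to be a regular value of $G:=\nabla(\phi-\lambda\Phi)$, and then choose a regular value $a\in[\tau,\tau+1]$ of $\psi$. We have
\[
A\subset\{\psi\le a\}\subset U.
\]
The retraction fixes our cycles, so they remain independent in the homology of $\{\psi\le a\}$. The critical points of $\psi$ are the points of $G^{-1}(v)$, and they are nondegenerate. Thus (M) gives $M\le\nu(G)$.
\end{proof}

The second lemma is Khovanskii's form of Rolle's theorem. It exchanges a function for a free variable at the cost of one more equation.

\begin{lemma}\label{lem:rolle}
Let $U\subset\real^n$ be open. Let $\theta:U\to\real$, $H:U\times\real\to\real^n$ and $J:U\times\real\to\real$ be smooth, and put $G(u):=H(u,\theta(u))$. If almost every fiber of $H$ is compact and $J(u,\theta(u))=\det DG(u)$ on $U$, then $\nu(G)\le\nu(H,J)$.
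\end{lemma}

\begin{proof}
By the theorems of Sard and Fubini, almost every $v$ has these properties: it is a regular value of $G$ and of $H$, the curve $\Gamma:=H^{-1}(v)$ is compact, and $J$ takes almost every value at most $\nu(H,J)$ times on $\Gamma$. Fix such a $v$.

The curve $\Gamma$ is a finite union of circles, and the points of $G^{-1}(v)$ correspond to the zeros of $\eta(u,y):=y-\theta(u)$ on $\Gamma$. The signed maximal minors of $DH$ form a nowhere vanishing tangent field on $\Gamma$. The derivative of $\eta$ along this field is
\[
\det\begin{pmatrix}H_u&H_y\\-D\theta&1\end{pmatrix}=\det(H_u+H_y\,D\theta).
\]
At a zero of $\eta$ this equals $\det DG=J\ne0$. So the zeros are simple and finite in number, and $J$ has opposite signs at consecutive zeros on a circle. There are as many open arcs between consecutive zeros as there are zeros, and on each arc $J$ takes every value near $0$. Hence $\#G^{-1}(v)\le\nu(H,J)$.
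\end{proof}

We now exchange all the functions of the chain. For polynomials in $x\in\real^d$, $t,z\in\real$ and $y\in\real^K$, we use the \emph{weighted degree} in which each $x_p$ has weight $1/\delta$ and every other variable has weight $1$. It never exceeds the ordinary degree, and $g$ has weighted degree at most $1$. The weights serve only to keep $C_V$ independent of the network.

\begin{lemma}\label{lem:count}
Let $G(x)=Q(x,1/g(x),f(x))$, where $Q(x,t,y)$ consists of $d$ polynomials of weighted degree at most $\beta\in\mathbb N$. With $D:=d(\alpha+\beta+3)$, we have
\[
\nu(G)\le 2\,\delta^d\,2^{\frac{K(K-1)}2}\beta^dD^K.
\]
\end{lemma}

\begin{proof}
Define polynomial maps $Q_K,\dots,Q_0$ in the variables $(x,t,z,y)$ by
\[
Q_K:=\big(Q,\ tg(x),\ |x|^2+t^2+z^2+|y|^2\big),\qquad Q_{j-1}:=(Q_j,J_j),
\]
where $J_j$ is the determinant of the square matrix with columns
\[
\Big(\partial_{x_p}+\sum_{i\le j}P_{ip}\,\partial_{y_i}\Big)Q_j\ \ (1\le p\le d),
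\qquad \partial_tQ_j,\qquad \partial_zQ_j,\qquad \partial_{y_i}Q_j\ \ (i>j).
\]
Let $G_j:V\times\real^{2+K-j}\to\real^{d+2+K-j}$ be obtained from $Q_j$ by substituting $y_i=f_i(x)$ for $i\le j$. Since $P_{ip}$ involves only $x,y_1,\dots,y_i$, the chain rule shows that this substitution turns $J_j$ into the Jacobian determinant of $G_j$. We claim that
\begin{equation}\label{eq:steps}
2\nu(G)\le\nu(G_K)\le\dots\le\nu(G_0)\le4\,\delta^d\beta^d\prod_{j=1}^K\big(2^{K-j}D\big),
\end{equation}
which proves the lemma.

\emph{First inequality.} Take finitely many nondegenerate solutions of $G=v$. For large $a$, each gives two solutions $(x,1/g(x),\pm z)$ of $G_K=(v,1,a)$, with $z>0$. The Jacobian determinant of $G_K$ there is $\pm2z\,g(x)$ times that of $G$, so these solutions are nondegenerate.

\emph{Middle inequalities.} Let $H$ and $J$ be obtained from $Q_j$ and $J_j$ by substituting $y_i=f_i(x)$ for $i<j$ only, so that $G_{j-1}=(H,J)$. On a fiber of $H$, the sum of squares bounds all the variables. If the value of $tg(x)$ on the fiber is nonzero, then $1/g(x)$ is bounded too, and the fiber is compact by~\eqref{eq:compact}. Lemma~\ref{lem:rolle} with $\theta=f_j$ gives $\nu(G_j)\le\nu(G_{j-1})$.

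\emph{Last inequality.} The operators defining the first $d$ columns raise weighted degrees by at most $\alpha-1$, and the others do not raise them. Therefore
\[
\deg J_j\le d(\alpha-1)+d\beta+2+2+\sum_{i>j}\deg J_i\le D+\sum_{i>j}\deg J_i,
\]
and so $\deg J_j\le2^{K-j}D$. Now take $M$ nondegenerate solutions of the polynomial system $G_0=v$, and a number $a$ different from all their coordinates. Replace each of the $K+2$ variables $t,z,y_i$ by $a$ plus the $\delta$th power of a new variable. The new system has at least $\delta^{K+2}M$ nondegenerate complex solutions. Each of its $d+K+2$ equations has ordinary degree at most $\delta$ times its former weighted degree. By (B), $M$ is at most the right side of~\eqref{eq:steps}.
\end{proof}

Together, the lemmas give the estimate from which all three results follow.

\begin{proposition}\label{prop:key}
Each open semialgebraic $V\subset\real^d$ has a constant $C_V$, equal to $\delta^d$ if $V$ is basic, with the following property. Let $f$ be a chain on $V$ of length $K$ and degree $\alpha\ge2$. Let $\Phi$ be analytic, with $\Phi\le C(1+|f|)$ for some $C>0$. If the first partial derivatives of $\Phi$ are polynomials in $(x,f)$ of degree at most an integer $\beta\ge\alpha+1$, then
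\[
\Betti\big(\Sup(\Phi)\big)\le2C_V\,2^{\frac{K(K-1)}2}\beta^d\big(d(\alpha+\beta+3)\big)^K.
\]
\end{proposition}

\begin{proof}
Suppose first that $V$ is basic. With $t=1/g$ and $y=f$,
\[
\partial_{x_p}(\phi-\lambda\Phi)=2x_p+2\sum_iy_iP_{ip}-t^2\partial_{x_p}g-\lambda\,\partial_{x_p}\Phi .
\]
This has weighted degree at most $\max\{\alpha+1,3,\beta\}=\beta$, so Lemmas~\ref{lem:morse} and~\ref{lem:count} give the claim.

In general, write $V=V_1\cup\dots\cup V_n$ with each $V_i$ basic. The intersections $V_I:=\bigcap_{i\in I}V_i$ are basic too. The sets $S\cap V_i$ form an open cover of $S:=\Sup(\Phi)$, so the Mayer--Vietoris sequence and induction on $n$ give $\Betti(S)\le\sum_{I\ne\emptyset}\Betti(S\cap V_I)$. Take $C_V:=\sum_{I\ne\emptyset}C_{V_I}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Go through the neurons layer by layer, and for each preactivation $s$ list $\sigma^{(r)}(s),\sigma^{(r-1)}(s),\dots,\sigma(s)$. This gives a list $f$ of length $K$. In the formula
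\[
\partial_{x_p}\big(\sigma^{(q)}(s)\big)=\sigma^{(q+1)}(s)\,\partial_{x_p}s,
\]
the first factor is the preceding entry if $q<r$. If $q=r$, it is quadratic in the entry itself, by~\eqref{eq:riccati}. The second factor is constant in the first layer, and in later layers it is a linear combination of derivatives of entries from the previous layer. Each layer thus adds at most $2$ to the degree, and $f$ is a chain of degree $2L$.

Since $F$ is affine in $f$, Proposition~\ref{prop:key} applies to $\Phi=F$ and to $\Phi=-F^2$, with $\alpha=2L$ and $\beta=2L+1$. This proves~\eqref{eq:sharp} for the superlevel set and for the zero set.

To obtain~\eqref{eq:source}, put $\mu:=\min\{d,R\}$ and $B:=d+\mu(1+2L)\ge2\mu(L+1)$. We have $(d/\mu)^K\le\mu^d$. This is clear if $\mu=d$, and otherwise $(d/R)^K\le2^{dK/R}\le2^d\le R^d$. Hence
\[
(2L+1)^d\big(4d(L+1)\big)^K\le(B/\mu)^d(2Bd/\mu)^K\le2^KB^{d+K}.
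\]
As $B\ge2$, the right side of~\eqref{eq:sharp} is at most $C_V2^{K(K+1)/2}B^{d+K+1}$. Since $K+1\le R$, this gives~\eqref{eq:source}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zeros}]
An open interval is basic with $\delta\le2$, and for $d=1$ and $C_V=2$ the bound~\eqref{eq:source} is the stated number. The zeros of an analytic function $F\not\equiv0$ are isolated, so each is a component of the zero set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Concatenate the lists of the $md$ networks into a chain $f$ of length $K':=mdK$ and degree $2L$. Differentiating a polynomial in $(x,f)$ raises its degree by at most $2L-1$. From
\[
[X,Y]_a=\sum_p\big(X_p\,\partial_{x_p}Y_a-Y_p\,\partial_{x_p}X_a\big)
\]
it follows by induction that a bracket of length $j$ has coordinates of degree at most $1+2L(j-1)$. The minors $M_i$ of $A_k$ of order $\rho+1$ therefore have degree at most $\beta_k$.

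Now $\mathcal Z_{k,\rho}=\Sup(\Phi)$ for $\Phi:=-\sum_iM_i^2\le0$. Apply Proposition~\ref{prop:key} with $\alpha=2L$ and $\beta=2\beta_k+2L-1$. With $B:=d(\beta_k+\alpha_k)\ge4$, we have $\beta\le d(\alpha+\beta+3)=2B$. Hence
\[
\Betti(\mathcal Z_{k,\rho})\le2C_V\,2^{\frac{K'(K'-1)}2}(2B)^{d+K'}
\le C_V\,2^{\frac{K'(K'+1)}2}B^{2d+K'},
\]
where we used $2^{d+1}\le B^d$. The claim follows because $R_k\ge K'+d$.
\end{proof}

\begin{remark}\label{rem:domains}
Uniformity in the weights extends to domains with transcendental boundary. Let $V=\{x\in V_0:u_1(x)>0,\dots,u_n(x)>0\}$. Here $V_0$ is an open semialgebraic set on which the assumption of Section~\ref{sec:setting} on preactivations holds, and the $u_i$ are fixed polynomials in $x$ and a fixed chain on $V_0$. Let $Z\subset V_0\times\real^{n+1}$ be the zero set of
\[
\Phi(x,w):=-\big(F(x)-w_0^2\big)^2-\sum_{i=1}^n\big(w_i^2u_i(x)-1\big)^2 .
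\]
The projection from $Z$ onto $\{x\in V:F(x)\ge0\}$ has the continuous section $w_0=\sqrt F$, $w_i=1/\sqrt{u_i}$. Hence $\Betti(\Sup(F))\le\Betti(Z)$, and Proposition~\ref{prop:key} bounds the latter independently of the weights. So~\eqref{eq:source} holds for such $V$ as well, with a constant that may now depend on the architecture and on $r$.
\end{remark}

\end{document}
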